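\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage[colorlinks=true,urlcolor=blue,linkcolor=blue]{hyperref}
\usepackage{a4wide}

\newenvironment{claimproof}{\begin{proof}[Proof of the claim]}{\end{proof}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{{\mathbb R}}
\newcommand{\N}{{\mathbb N}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\cU}{{\mathcal U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\ip}[1]{\left\langle#1\right\rangle}
\newcommand{\wto}{\rightharpoonup}
\newcommand{\Fix}{\operatorname{Fix}}
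\newcommand{\Xap}{X_{\mathrm{ap}}}
\newcommand{\Xwm}{X_{\mathrm{wm}}}

\title{Convergence and compactness of the generalized Halpern iteration\\ for a given nonexpansive mapping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent We determine when the generalized Halpern iteration converges for a given nonexpansive
mapping $T$ of a Hilbert space and given parameters. It converges strongly for every anchor if and
only if the corresponding weighted means of the Picard iterates converge weakly to a fixed point,
uniformly along each orbit, and if and only if it converges for one orthogonal operator canonically
attached to $T$. Thus the nonlinear ergodic theorems of Wittmann's and of Baillon's type are
equivalent, mapping by mapping and weight by weight. We also describe divergent iterations. We find
the exact condition for the iterates to be relatively compact. Under this condition they are
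determined, up to a null sequence, by the action of $T$ on its almost periodic points, and a
variational inequality decides convergence for each single anchor. For Halpern's iteration with steps
comparable to a monotone sequence, the condition holds for every $T$.
\end{abstract}

\section{Introduction}

Throughout, $X$ is a real Hilbert space and $T:X\to X$ is nonexpansive, with $\Fix(T)\ne\emptyset$.
Given an anchor $u\in X$, errors $r_n\in X$, and parameters $\alpha_n,\beta_n,\delta_n\in[0,1]$ with
$\mu_n:=1-\alpha_n-\beta_n-\delta_n\geq 0$, the generalized Halpern iteration and its inexact form are
\begin{align}
x_0\in X,\qquad x_{n+1}&=\delta_nu+\alpha_nx_n+\beta_nTx_n, \label{def-x}\\
y_0\in X,\qquad y_{n+1}&=\delta_nu+\alpha_ny_n+\beta_nTy_n+r_n. \label{def-y}
\end{align}
Halpern's iteration \cite{Hal67} is \eqref{def-x} with $\alpha_n=0$ and $\beta_n=1-\delta_n$.
A self-mapping of a closed convex set is covered by composing it with the metric projection.
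We call the parameters \emph{admissible} if
\begin{enumerate}
\item[(P1)] $\sum_n\delta_n=\infty$, $\sum_n\mu_n<\infty$ and $\sum_n\norm{r_n}<\infty$;
\item[(P2)] for every $\eps>0$ there is $N$ such that $N\leq a\leq b$ and
$\sum_{n=a}^{b-1}\beta_n\leq1$ imply $\sum_{n=a}^{b-1}\delta_n\leq\eps$.
\end{enumerate}
Condition (P2) holds if $\delta_n=o(\beta_n)$, and for Halpern's iteration it means that
$\delta_n\to0$. Given (P1), it is necessary for convergence to a fixed point from even one anchor
outside $\Fix(T)$ (Lemma~\ref{lem-normal}).

Admissibility does not imply convergence (see \cite{Suz09} and Example~\ref{ex-cone}), and the known
theorems add sufficient conditions of two kinds. Some restrict the parameters. For Halpern's
iteration, Wittmann \cite{Wit92} assumes that $(\delta_n)$ has bounded variation and Xu \cite{Xu02}
that $\delta_n/\delta_{n+1}\to1$. For \eqref{def-y}, Kanzow and Shehu \cite{KanShe17} assume
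$\liminf_n\alpha_n\beta_n>0$. Dumitru and Leu\c stean \cite{DumLeu26} assume instead that
$\beta_n\to1$ and that the three sequences have bounded variation, and they compute rates of
metastability. Other theorems restrict the mapping, which is taken to be averaged \cite{Suz07} or
strongly nonexpansive \cite{Sae10}. It is also shown in \cite{DumLeu26} that $(x_n)$ converges
whenever $\norm{x_n-Tx_n}\to0$. This leaves two questions. For which pairs of a mapping and a
parameter sequence does the iteration converge? What does it do otherwise?

\medskip

Our answers are in Section~\ref{sec-main}. Define polynomials $h_n(z)=\sum_k\pi_{n,k}z^k$ by
\begin{equation}\label{def-h}
h_0(z)=1,\qquad h_{n+1}(z)=\delta_n+(1-\beta_n-\delta_n+\beta_nz)h_n(z).
\end{equation}
Their coefficients are nonnegative and sum to $1$, so they define weighted ergodic means
\begin{equation}\label{def-S}
S_nx=\sum_k\pi_{n,k}T^kx.
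\end{equation}
If $T$ is linear, $\mu_n=0$ and $x_0=u$, then $x_n=S_nu$. For nonlinear $T$ these are different
algorithms, and they lead to two different extensions of the mean ergodic theorem. For Halpern's
iteration with $\delta_n=1/(n+2)$, the sequence $(x_n)$ converges strongly by Wittmann's theorem.
The $S_nx$ are then the Ces\`aro means, which converge weakly by Baillon's theorem \cite{Bai75}, and
uniformly along the orbit of $x$ by a theorem of Bruck \cite{Bru78}.

Theorem~\ref{thm-equiv} shows that these two conclusions are equivalent for each $T$ and each
admissible choice of parameters. Both are equivalent to a spectral condition on $(h_n)$ and one
orthogonal operator $U$, the \emph{linear part} of $T$.

Theorem~\ref{thm-compact} addresses the second question. The sequence $(x_n)$ is relatively compact
for every anchor exactly when $h_n(U)\to0$ strongly on the weakly mixing subspace of $U$. In that
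case $(x_n)$ is asymptotic in norm to the iteration for $T\circ P_A$, where $A$ is the set of almost
periodic points of $T$. Theorem~\ref{thm-single} then decides convergence for each single anchor.
In particular, if $c/n\leq\delta_n\leq C/n$ for large $n$, with $c>0$, then Halpern's iteration is
relatively compact for \emph{every} $T$, however irregular $(\delta_n)$ is, and only nonconstant almost
periodic orbits can prevent its convergence (Corollary~\ref{cor-monotone}).

\medskip

The operator $U$ is obtained by restricting $T$ to the weak cluster points of its orbits. For norm
cluster points, the fact that this restriction is an affine isometry is classical; see Dafermos and
Slemrod \cite{DafSle73}. Bruck \cite{Bru78} gave conditions for the invariance of weak limit sets,
and Ruess and Summers \cite{RueSum90} studied decompositions of weakly almost periodic orbits. We need
a statement without additional hypotheses and prove it in Section~\ref{sec-linear}. The linear ideas
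that we use are due to Blum and Hanson \cite{BluHan60}, to Foguel \cite{Fog63}, and to Jacobs,
de Leeuw and Glicksberg. The central step is Proposition~\ref{prop-short}, which compares $(x_n)$ with
an almost periodic orbit on intervals where the anchor has small total weight.

\medskip

\textbf{Notations.} We write $[a;b]=\{a,\dots,b\}$, $\wto$ for weak convergence, $P_C$ for the metric
projection onto a closed convex set $C$, and $d(x,C)$ for the distance to $C$. Compactness refers to
the norm topology unless stated otherwise. A point $x$ is \emph{almost periodic} if $(T^nx)_{n\in\N}$
is relatively compact and has $x$ as a cluster point. A sequence $(\nu_i)$ of finitely supported
probability vectors on $\N$ is \emph{flat} if $\max_m\nu_i(m)\to0$.

\section{Preliminary lemmas}

We collect four tools, none of which involves $T$. In this section $H$ is a real Hilbert space, and an
orthogonal operator is a surjective linear isometry.

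\begin{lemma}[\cite{Xu02}]\label{lem-Xu}
Let $s_n,c_n\geq0$ and $a_n\in[0,1]$ satisfy $s_{n+1}\leq(1-a_n)s_n+c_n$, $\sum_na_n=\infty$ and
$\sum_nc_n<\infty$. Then $s_n\to0$.
\end{lemma}

The next lemma is the Jacobs--de Leeuw--Glicksberg decomposition; see \cite[Chapter~2]{Kre85}. The
real case follows by complexification.

\begin{lemma}\label{lem-JdLG}
Let $V$ be an orthogonal operator on $H$. Then $H$ is the orthogonal sum of the closed subspaces
\begin{align*}
H_{\mathrm{ap}}&=\{v\mid (V^kv)_{k\in\N}\text{ is relatively compact}\},\\
H_{\mathrm{wm}}&=\Big\{v\Bigm| \frac1N\sum_{k<N}\abs{\ip{V^kv,v}}\to0\Big\},
\end{align*}
which are invariant under $V$ and $V^{-1}$. Moreover:
\begin{enumerate}
\item[(i)] if $v\in H_{\mathrm{ap}}$, then $(V^kv)_{k\in\Z}$ is relatively compact and, for each
$\eps>0$, the set of $k\in\N$ with $\norm{V^kv-v}<\eps$ is infinite and has bounded gaps;
\item[(ii)] for each $v\in H$ there are $k_i\to\infty$ with $V^{k_i}v\wto P_{H_{\mathrm{ap}}}v$.
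\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem-Dini}
Let $S\subseteq H$ be bounded, let $(\zeta_m)$ be a bounded sequence in $H$ with a weak cluster point
$\zeta$, and let $(t_m)$ be a convergent real sequence. If $t_m-2\ip{\zeta_m,\eta}$ is nonincreasing
in $m$ for every $\eta\in S$, then $\sup_{\eta\in S}\abs{\ip{\zeta_m-\zeta,\eta}}\to0$.
\end{lemma}
\begin{proof}
The functions $\eta\mapsto t_m-2\ip{\zeta_m,\eta}$ are weakly continuous, so they also decrease with
$m$ on the weak closure of $S$, which is weakly compact. Their pointwise limit there is the weakly
continuous function $\eta\mapsto\lim_mt_m-2\ip{\zeta,\eta}$. By Dini's theorem the convergence is
uniform.
\end{proof}

The last lemma is a form of the Blum--Hanson theorem \cite{BluHan60,AkcSuc72}, obtained from Foguel's
splitting \cite{Fog63}.

\begin{lemma}\label{lem-BH}
Let $V$ be an orthogonal operator on $H$, $Q:H\to X$ a bounded linear operator and $\xi\in H$. If
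$QV^k\xi\wto0$ as $k\to\infty$, then $\norm{\sum_k\nu_i(k)QV^k\xi}\to0$ for every flat $(\nu_i)$.
\end{lemma}
\begin{proof}
Let $H_1$ be the closed span of the weak cluster points of $(V^k\xi)_{k\in\N}$. Then $VH_1=H_1$ and
$Q$ vanishes on $H_1$. For $\xi_0=\xi-P_{H_1}\xi$ we have $QV^k\xi=QV^k\xi_0$ and
$V^k\xi_0=(I-P_{H_1})V^k\xi\wto0$. Given $\eps>0$, take $N$ with $\abs{\ip{V^k\xi_0,\xi_0}}\leq\eps$
for $\abs{k}>N$. Expanding the square gives
\[
\Big\lVert\sum_k\nu_i(k)V^k\xi_0\Big\rVert^2\leq\eps+(2N+1)\norm{\xi_0}^2\max_k\nu_i(k).\qedhere
\]
\end{proof}

\section{The linear part of a nonexpansive mapping}\label{sec-linear}

Let $\Omega$ be the set of all weak cluster points of all orbits $(T^nx)_{n\in\N}$, $x\in X$. Let $K$
be its closed convex hull, $X_T$ the closed span of $\Omega-\Omega$, and $A$ the set of almost
periodic points. Clearly $\Fix(T)\subseteq A\subseteq\Omega$. In this section we place the origin at a
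fixed point, so that $T0=0$ and $X_T$ is the closed span of $\Omega$.

We call $(w_k)_{k\in\Z}\subseteq X$ a \emph{dual orbit} if
\begin{enumerate}
\item[(D1)] $\norm{Ty}^2-2\ip{w_{k+1},Ty}\leq\norm{y}^2-2\ip{w_k,y}$ for all $k\in\Z$ and $y\in X$;
\item[(D2)] $w_k=QV^k\xi$ for an orthogonal operator $V$ on some Hilbert space $H$, a bounded linear
operator $Q:H\to X$ and a vector $\xi\in H$.
\end{enumerate}
Iterating (D1) and then taking $y=w_k$, we obtain, for all $m\in\N$,
\begin{align}
\norm{T^my}^2-2\ip{w_{k+m},T^my}&\leq\norm{y}^2-2\ip{w_k,y},\label{dual-iter}\\
\norm{T^mw_k-w_{k+m}}^2&\leq\norm{w_{k+m}}^2-\norm{w_k}^2.\label{dual-almost}
\end{align}

\begin{lemma}\label{lem-dual-exist}
Let $(z_i)$ be bounded in $X$ and let $\nu_i$ be finitely supported probability vectors on $\N$.
Assume either that $(\nu_i)$ is flat, or that $(z_i)$ is constant and $\nu_i$ is the unit mass at
$n_i$, where $n_i\to\infty$. Interpret $T^m$ as $I$ for $m<0$. Then there is a dual orbit $(w_k)$ such
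that, along a subsequence,
\[
\sum_m\nu_i(m)T^{m+k}z_i\wto w_k\quad\text{for all }k\in\Z.
\]
\end{lemma}
\begin{proof}
Pass to a subsequence along which all these weak limits exist, as well as all the limits
\[
G(k,l)=\lim_i\sum_m\nu_i(m)\ip{T^{m+k}z_i,T^{m+l}z_i}.
\]
Fix $k,l$, and let $g_i(m)$ be one of $\norm{T^{m+k}z_i}^2$, $\norm{T^{m+l}z_i}^2$ and
$\norm{T^{m+k}z_i-T^{m+l}z_i}^2$. The functions $g_i$ are uniformly bounded and are nonincreasing for
$m\geq\abs{k}+\abs{l}$. Under either assumption, therefore,
$\sum_m\nu_i(m)\abs{g_i(m+1)-g_i(m)}\to0$. By polarization, $G(k+1,l+1)=G(k,l)$.

Since $G$ is also positive semidefinite, $G(k,l)=\ip{V^k\xi,V^l\xi}$ for an orthogonal operator $V$ on
a Hilbert space spanned by the vectors $V^k\xi$. By convexity and weak lower semicontinuity of the
squared norm, $\norm{\sum_kt_kw_k}^2\leq\sum_{k,l}t_kt_lG(k,l)$ for all finitely supported $(t_k)$.
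Hence $V^k\xi\mapsto w_k$ extends to a linear contraction, which gives (D2).

For (D1), average the inequality $\norm{T^{m+k+1}z_i-Ty}^2\leq\norm{T^{m+k}z_i-y}^2$ with respect to
$\nu_i$. It holds for $m\geq-k$, and the weight of the remaining $m$ tends to $0$. In the limit, the
terms $G(k+1,k+1)$ and $G(k,k)$ cancel.
\end{proof}

\begin{lemma}\label{lem-pairing}
Let $(w_k)$ be a dual orbit. If $m_i\to\infty$, $T^{m_i}y\wto v$ and $T^{m_i+1}y\wto v'$, then
$\ip{w_{k+1},v'}=\ip{w_k,v}$ for all $k\in\Z$.
\end{lemma}
\begin{proof}
Put $\zeta_m=V^{-m}Q^*T^my$, so that $\ip{\zeta_m,V^l\xi}=\ip{w_{l+m},T^my}$. By (D1),
Lemma~\ref{lem-Dini} applies with $t_m=\norm{T^my}^2$ and $S=\{V^l\xi\mid l\in\Z\}$. It follows that
\[
\ip{w_{k+1},T^{m+1}y}-\ip{w_k,T^my}=\ip{\zeta_{m+1}-\zeta_m,V^{k-m}\xi}\to0\quad\text{as }m\to\infty.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop-linear}
\begin{enumerate}
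\item[(i)] If $n_i\to\infty$ and $T^{n_i}x\wto v$, then $T^{n_i+1}x\wto Tv$.
\item[(ii)] There is a unique orthogonal operator $U$ on $X_T$ that agrees with $T$ on $K$, and $UK=K$.
\item[(iii)] For every $x\in X$ there is $\zeta\in X_T$ with $T^nx-U^n\zeta\wto0$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) By Lemma~\ref{lem-dual-exist}, each subsequence of $(n_i)$ has a further subsequence along which
$T^{n_i+k}x\wto w_k$, where $(w_k)$ is a dual orbit and $w_0=v$. Lemma~\ref{lem-pairing} with $y=x$
gives $\norm{w_1}=\norm{w_0}$. Hence $w_1=Tv$ by \eqref{dual-almost}.

(ii) By (i), $T\Omega\subseteq\Omega$. Applying (i) to a weakly convergent subsequence of
$(T^{n_i-1}x)$ shows that $T\Omega=\Omega$. We have just seen that each $v\in\Omega$ has a dual orbit
with $w_0=v$ and $w_1=Tv$. So Lemma~\ref{lem-pairing} and (i) give $\ip{Tv,Tv'}=\ip{v,v'}$ for all
$v,v'\in\Omega$. Thus $T|_\Omega$ extends uniquely to an orthogonal operator $U$ on $X_T$, and $UK=K$.
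If $y=\sum_jt_jv_j$ is a convex combination of points of $\Omega$, then
\begin{align*}
\norm{Ty-Uy}^2+\sum_jt_j\norm{Uy-Uv_j}^2=\sum_jt_j\norm{Ty-Tv_j}^2\leq\sum_jt_j\norm{y-v_j}^2.
\end{align*}
The first and the last sum are equal, so $Ty=Uy$. By continuity, $T=U$ on $K$.

(iii) Let $\zeta$ be a weak cluster point of $\zeta_n=U^{-n}P_{X_T}T^nx$. For $\eta\in\Omega$, the
sequence
\[
\norm{T^nx}^2-2\ip{\zeta_n,\eta}=\norm{T^nx-T^n\eta}^2-\norm{\eta}^2
\]
is nonincreasing. For $v\in\Omega$, Lemma~\ref{lem-Dini} with $S=\{U^kv\mid k\in\Z\}$ therefore gives
$\ip{T^nx-U^n\zeta,v}=\ip{\zeta_n-\zeta,U^{-n}v}\to0$. So every weak cluster point of
$(T^nx-U^n\zeta)$ is orthogonal to $X_T$. It also belongs to $X_T$, hence it is $0$.
\end{proof}

We call $U$ the \emph{linear part} of $T$. Since $U(v-v')=Tv-Tv'$ for $v,v'\in\Omega$, it does not
depend on the choice of origin. Let $X_T=\Xap\oplus\Xwm$ be the decomposition of
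Lemma~\ref{lem-JdLG} for $U$. Denote by $J$ and $E$ the orthogonal projections of $X$ onto $\Xap$ and
onto $\ker(I-U)\subseteq\Xap$, respectively.

\begin{lemma}\label{lem-A}
We have $A=K\cap\Xap$. This set is closed and convex, $UA=A$, and the closed span of $A$ is $\Xap$.
Furthermore, $EK\subseteq\Fix(T)$.
\end{lemma}
\begin{proof}
The equality $A=K\cap\Xap$ follows from Proposition~\ref{prop-linear}(ii) and
Lemma~\ref{lem-JdLG}(i). It shows that $A$ is closed and convex and that $UA=A$. As $K$ is weakly
closed and invariant, Lemma~\ref{lem-JdLG}(ii) gives $JK\subseteq A$, so $A$ spans $\Xap$. By the mean
ergodic theorem, $EK\subseteq K\cap\ker(I-U)\subseteq\Fix(T)$.
\end{proof}

\begin{lemma}\label{lem-dual-dec}
Let $(w_k)$ be a dual orbit. Then $Jw_0\in A$ and
\[
w_k=U^kJw_0+U^kv+w_k'\qquad(k\in\N),
\]
where $v\in\Xwm$ and $\norm{\sum_k\nu_i(k)w'_k}\to0$ for every flat $(\nu_i)$.
\end{lemma}
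\begin{proof}
Write $P=P_{X_T}$. By Lemma~\ref{lem-pairing} and Proposition~\ref{prop-linear},
$\ip{w_{k+1},Uy}=\ip{w_k,y}$ for all $y\in\Omega$. Hence $Pw_k=U^kPw_0$, and the decomposition holds
with $v=Pw_0-Jw_0$ and $w_k'=(I-P)w_k$.

By \eqref{dual-almost}, the bounded sequence $(\norm{w_k})$ is nondecreasing, and
$\sup_m\norm{T^mw_k-w_{k+m}}\to0$ as $k\to\infty$. Every weak cluster point of $(w_k)_{k\in\N}$ thus
lies in the norm closure of $\Omega$, and so in $K$. Consequently $w'_k\wto0$, and
Lemma~\ref{lem-BH} applies to $(I-P)Q$. Finally, Lemma~\ref{lem-JdLG}(ii) provides $k_i\to\infty$ with
$w_{k_i}=U^{k_i}Pw_0+w'_{k_i}\wto Jw_0$. Therefore $Jw_0\in K\cap\Xap=A$.
\end{proof}

\section{Generalized Halpern iteration}\label{sec-iteration}

Put $\lambda_n=\beta_n/(1-\delta_n)\in[0,1]$, with $\lambda_n=1$ if $\delta_n=1$, and
\[
T_n=(1-\lambda_n)I+\lambda_nT,\qquad T_{b,a}=T_{b-1}\circ\dots\circ T_a,\qquad T_{a,a}=I.
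\]
For Halpern's iteration, $T_{b,a}=T^{b-a}$. The operators $U_n$ and $U_{b,a}$ are formed from $U$ in
the same way. Let $e_n\in\{0,1\}$ be an integer nearest to $\lambda_n$, so that
$\abs{\lambda_n-e_n}\leq2\lambda_n(1-\lambda_n)$. For $a\leq b$, with all sums over $a\leq n<b$, set
\[
\Delta(a,b)=\sum\delta_n,\quad \Lambda(a,b)=\sum\lambda_n,\quad
D(a,b)=\sum\lambda_n(1-\lambda_n),\quad s(a,b)=\sum e_n.
\]

\begin{lemma}\label{lem-normal}
Assume (P1). Every sequence of the form \eqref{def-x} or \eqref{def-y} differs by a null sequence from
the sequence
\begin{equation}\label{def-normal}
x_0=u,\qquad x_{n+1}=\delta_nu+(1-\delta_n)T_nx_n.
\end{equation}
If this sequence converges to a fixed point $p\neq u$, then (P2) holds.
\end{lemma}
\begin{proof}
The sequence \eqref{def-normal} is bounded, since $\norm{x_n-q}\leq\norm{u-q}$ for $q\in\Fix(T)$. For
$(y_n)$ as in \eqref{def-y}, which includes \eqref{def-x}, we have
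\[
\norm{y_{n+1}-x_{n+1}}\leq(1-\delta_n)\norm{y_n-x_n}+\mu_n\norm{x_n}+\norm{r_n},
\]
and Lemma~\ref{lem-Xu} applies. Now let $x_n\to p\neq u$. Take the inner product of
$x_{n+1}-x_n=\delta_n(u-x_n)+\beta_n(Tx_n-x_n)$ with $u-p$ and sum. If $a$ is large and
$\sum_{n=a}^{b-1}\beta_n\leq1$, we get
\[
\tfrac12\norm{u-p}\,\Delta(a,b)\leq\norm{x_b-x_a}+\sup_{n\geq a}\norm{x_n-Tx_n}.
\]
The right side tends to $0$ as $a\to\infty$, uniformly in $b$.
\end{proof}

From now on the parameters are admissible and $(x_n)$ is given by \eqref{def-normal}. This recursion
commutes with translations, so we may place the origin at any fixed point. Fix $M\geq\norm{u}$. The
ball of radius $M$ about $0$ is invariant under $T$ and $T_n$, and it contains $(x_n)$. By
Proposition~\ref{prop-linear}(ii),
\begin{equation}\label{x-linear}
x_n=h_n(U)u\quad\text{if }u\in K.
\end{equation}

\begin{lemma}\label{lem-param}
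\begin{enumerate}
\item[(i)] For every $L>0$, $\chi_L(N):=\sup\{\Delta(a,b)\mid N\leq a\leq b,\ \Lambda(a,b)\leq L\}$
tends to $0$ as $N\to\infty$. In particular, $\delta_n\to0$ and $\sum_n\lambda_n=\infty$.
\item[(ii)] There are $m(N)\leq N$ with $\Lambda(m(N),N)\to\infty$ and $\Delta(m(N),N)\to0$.
\item[(iii)] For every $k$, $\pi_{N,k}\to0$ as $N\to\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Since $\beta_n\leq\lambda_n$, an interval with $\Lambda(a,b)\leq L$ splits into at most $2L+1$
intervals on each of which $\sum\beta_n\leq1$. Apply (P2), and then (P1) for the divergence.

(ii) For fixed $L$, let $m$ be the largest integer with $\Lambda(m,N)\geq L$. Then $m\to\infty$ as
$N\to\infty$, and $\Delta(m,N)\leq\chi_{L+1}(m)\to0$. Let $L$ grow sufficiently slowly with $N$.

(iii) We have $0\leq h_n(1/2)\leq1$ and $h_{n+1}(1/2)\leq\delta_n+(1-\lambda_n/2)h_n(1/2)$. Hence
$2^{-k}\pi_{N,k}\leq h_N(1/2)\leq\exp(-\Lambda(m(N),N)/2)+\Delta(m(N),N)$.
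\end{proof}

We shall use the standard inequalities
\begin{align}
\norm{x+y}^2&\leq\norm{x}^2+2\ip{y,x+y},\label{ineq-sub}\\
\norm{T_nx-T_ny}^2&\leq\norm{x-y}^2-\lambda_n(1-\lambda_n)\norm{(x-Tx)-(y-Ty)}^2.\label{ineq-avg}
\end{align}
Equality holds in \eqref{ineq-avg} when $\norm{Tx-Ty}=\norm{x-y}$, in particular for $x,y\in K$. Define
\[
\Gamma(a,b,c)=\sum_{n=a}^{b-1}\delta_n\ip{u-T_{n+1,a}c,\;x_{n+1}-T_{n+1,a}c}.
\]

\begin{lemma}\label{lem-est}
Let $a\leq b$, $\eps=\Delta(a,b)$ and $\norm{c}\leq M$. Let $f(x)$ be one of $\norm{x-Tx}$, $d(x,A)$
and $\norm{x-q}$ with $q\in\Fix(T)$. Then
\begin{align}
\norm{x_b-T_{b,a}c}&\leq\norm{x_a-c}+2M\eps,\label{est-track}\\
\lVert T_{b,a}c-T^{s(a,b)}c\rVert&\leq4MD(a,b),\label{est-round}\\
f(x_b)&\leq f(x_a)+4M\eps,\label{est-f}\\
D(a,b)\min_{n\in[a;b]}\norm{x_n-Tx_n}^2&\leq\norm{x_a}^2-\norm{x_b}^2+M^2\eps,\label{est-D}\\
(1+\eps)\norm{x_b-T_{b,a}c}^2&\leq\norm{x_a-c}^2+2\Gamma(a,b,c)+8M^2\eps^2.\label{est-energy}
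\end{align}
\end{lemma}
\begin{proof}
We have $\norm{x_{n+1}-T_nx_n}\leq2M\delta_n$, and $\norm{T_ny-T^{e_n}y}\leq2M\abs{\lambda_n-e_n}$ if
$\norm{y}\leq M$. These give \eqref{est-track} and \eqref{est-round} by induction.

Each $f$ is $2$-Lipschitz and satisfies $f(T_nx)\leq f(x)$. For the first choice of $f$, this is
because $\norm{T_nx-TT_nx}\leq\norm{T_nx-Tx}+\norm{x-T_nx}=\norm{x-Tx}$. For the others, use
$T_nA\subseteq A$ and $T_nq=q$. This proves \eqref{est-f}. For \eqref{est-D}, combine
$\norm{x_{n+1}}^2\leq\norm{T_nx_n}^2+M^2\delta_n$ with \eqref{ineq-avg} for $y=0$, and sum.

Finally, let $c_n=T_{n,a}c$. Since
$x_{n+1}-c_{n+1}=(1-\delta_n)(T_nx_n-T_nc_n)+\delta_n(u-c_{n+1})$, \eqref{ineq-sub} gives
\[
\norm{x_{n+1}-c_{n+1}}^2\leq(1-\delta_n)\norm{x_n-c_n}^2+2\delta_n\ip{u-c_{n+1},x_{n+1}-c_{n+1}}.
\]
By \eqref{est-track} on $[n;b]$, we have $\norm{x_n-c_n}^2\geq\norm{x_b-c_b}^2-8M^2\eps$. Summation
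yields \eqref{est-energy}.
\end{proof}

\subsection{Intervals of small anchor weight}

The next proposition controls the term $\Gamma$ in \eqref{est-energy}. There is no bound on the lengths
of the intervals involved.

\begin{proposition}\label{prop-short}
Let $a_i<b_i$ be such that $a_i\to\infty$ and $0<\eps_i:=\Delta(a_i,b_i)\to0$. Assume that:
\begin{enumerate}
\item[(H1)] for $f(x)=\norm{x-Tx}$, and for $f(x)=\norm{x-q}$ with any $q\in\Fix(T)$, the oscillation
of $f(x_n)$ over $n\in[a_i;b_i]$ tends to $0$;
\item[(H2)] $\chi_2(a_i)=o(\eps_i)$;
\item[(H3)] $\norm{h_{a_i}(U)v}+\norm{h_{b_i}(U)v}=o(\eps_i)$ for each $v$ in a dense subset of $\Xwm$;
\item[(H4)] $Jx_{a_i}\wto c$.
\end{enumerate}
Then $c\in A$, and $\Gamma(a_i,b_i,c)=o(\eps_i)$ along a subsequence.
\end{proposition}
\begin{proof}
Note that $c\in\Xap$ and $\norm{c}\leq M$. By (H1) for $q$ and for $0$,
\begin{equation}\label{fix-const}
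\max_{n\in[a_i;b_i]}\abs{\ip{x_n-x_{a_i},q}}\to0\quad\text{for every }q\in\Fix(T).
\end{equation}

Suppose first that $\liminf_i\norm{x_{a_i}-Tx_{a_i}}=0$. Pass to a subsequence along which
$\norm{x_n-Tx_n}\to0$ uniformly on $[a_i;b_i]$ and $x_{a_i}\wto q$. Since $I-T$ is demiclosed,
$q\in\Fix(T)$, and so $c=Jq=q\in A$. For any choice of $n_i\in[a_i;b_i]$, every weak cluster point
$q'$ of $(x_{n_i})$ is a fixed point too. By \eqref{fix-const}, $q'-q$ is orthogonal to $q$ and $q'$,
so $q'=q$. Hence $\ip{u-q,x_n-q}\to0$ uniformly on $[a_i;b_i]$, which gives the conclusion.

Suppose now that $\liminf_i\norm{x_{a_i}-Tx_{a_i}}>0$. By (H1) and \eqref{est-D}, $D(a_i,b_i)\to0$. We
drop the index $i$ from $a_i$ and $b_i$, and write
\[
\ell=s(a,b),\qquad z_m=T^mx_a,\qquad
\nu_i(m)=\frac1{\eps_i}\sum_{\substack{a\leq n<b\\ s(a,n+1)=m}}\delta_n.
\]
Thus $\nu_i$ is a probability vector on $[0;\ell]$. Below, $o(1)$ refers to $i\to\infty$ and is
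uniform in $n\in[a;b]$ and $m\in[0;\ell]$. By \eqref{est-track} and \eqref{est-round},
\begin{equation}\label{picard-approx}
\lVert x_n-z_{s(a,n)}\rVert=o(1).
\end{equation}
As $s(a,\cdot)$ takes every value in $[0;\ell]$, (H1) and \eqref{fix-const} imply
\begin{equation}\label{z-const}
\norm{z_m}^2=\norm{z_0}^2+o(1),\qquad\ip{z_m,q}=\ip{z_0,q}+o(1)\quad\text{for each }q\in\Fix(T).
\end{equation}

\textbf{Claim 1:} The sequence $(\nu_i)$ is flat, $\ell\to\infty$, and
$\norm{\sum_m\nu_i(m)U^{\ell-m}v}\to0$ for all $v\in\Xwm$.
\begin{claimproof}
The indices $n$ in the definition of $\nu_i(m)$ form an interval on which $\sum e_n\leq1$. On it,
$\sum\lambda_n\leq1+2D(a,b)\leq2$ for large $i$. So $\nu_i(m)\leq\chi_2(a)/\eps_i\to0$ by (H2), and
this forces $\ell\to\infty$. Next, put $B_n=(1-\delta_n)U_n$. By \eqref{def-h},
\[
h_b(U)v=B_{b-1}\cdots B_ah_a(U)v+\sum_{n=a}^{b-1}\delta_nB_{b-1}\cdots B_{n+1}v.
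\]
The $B_n$ are contractions and $\norm{B_n-U^{e_n}}\leq\delta_n+2\abs{\lambda_n-e_n}$. Therefore
\[
\Big\lVert\sum_m\nu_i(m)U^{\ell-m}v\Big\rVert\leq
\frac{\norm{h_a(U)v}+\norm{h_b(U)v}}{\eps_i}+(\eps_i+4D(a,b))\norm{v}.
\]
Now use (H3) and density.
\end{claimproof}

\textbf{Claim 2:} For every relatively compact $C\subseteq\Xap$,
$\sup_{y\in C}\abs{\ip{z_m-U^mc,y}}=o(1)$.
\begin{claimproof}
Choose $m=m_i\in[0;\ell]$ arbitrarily, and let $c'$ be a weak cluster point of $(U^{-m}Jz_m)$. For
$y\in A$ we have $\norm{z_m-U^my}\leq\norm{z_0-y}$. Squaring, and using \eqref{z-const} and (H4), we
find that $\ip{c'-c,y}\geq0$ for $y\in A$, with equality for $y\in\Fix(T)$.

Fix $y\in A$. The sequence $(\ip{c'-c,U^ky})_{k\in\N}$ is nonnegative, and its Ces\`aro limit is
$\ip{c'-c,Ey}=0$ by Lemma~\ref{lem-A}. Since $U^ky$ returns to each neighbourhood of $y$ with bounded
gaps, $\ip{c'-c,y}=0$. As $A$ spans $\Xap$, we get $c'=c$.

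Thus $U^{-m}Jz_m-c\wto0$ for every choice of $(m_i)$. The claim follows, because
$\ip{z_m-U^mc,y}=\ip{U^{-m}Jz_m-c,U^{-m}y}$ and $\bigcup_{k\in\Z}U^kC$ is relatively compact.
\end{claimproof}

\textbf{Claim 3:} $c\in A$.
\begin{claimproof}
Choose $k_1<k_2<\dots$ with $U^{k_j}c\to c$, and let $\nu_i'$ be uniform on those $k_j$ that are at
most $\ell$. As $\ell\to\infty$, $(\nu'_i)$ is flat. Lemma~\ref{lem-dual-exist}, applied to
$(x_{a_i})$ and $(\nu'_i)$, gives a dual orbit $(w_k)$. By Claim~2, $Jw_0=c$. Hence $c\in A$ by
Lemma~\ref{lem-dual-dec}.
\end{claimproof}

\textbf{Claim 4:} Along a subsequence, $\sum_m\nu_i(m)z_m$ converges weakly to a point of $\Xap$.
\begin{claimproof}
Apply Lemma~\ref{lem-dual-exist} to $(x_{a_i})$ and $(\nu_i)$. We get a subsequence and a dual orbit
$(w_k)$ with $\sum_m\nu_i(m)z_m\wto w_0$. Write $w_k=U^ky+U^kv+w'_k$ as in Lemma~\ref{lem-dual-dec},
where $y=Jw_0$. Apply \eqref{dual-iter} to the point $z_m$, with $k=0$ and exponent $\ell-m$. In view
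of \eqref{z-const}, this gives
\[
\ip{w_0,z_m}\leq\ip{w_{\ell-m},z_\ell}+o(1).
\]
By two applications of Claim~2,
\[
\ip{U^{\ell-m}y,z_\ell}=\ip{U^{\ell-m}y,U^\ell c}+o(1)=\ip{y,U^mc}+o(1)=\ip{y,z_m}+o(1).
\]
Subtracting, and averaging with respect to $\nu_i$, we obtain
\[
\Big\langle w_0-y,\sum_m\nu_i(m)z_m\Big\rangle\leq
M\Big\lVert\sum_m\nu_i(m)\big(U^{\ell-m}v+w'_{\ell-m}\big)\Big\rVert+o(1).
\]
The right side tends to $0$ by Claim~1 and Lemma~\ref{lem-dual-dec}, since the reversed vectors
$k\mapsto\nu_i(\ell-k)$ also form a flat sequence. The left side tends to
$\ip{w_0-Jw_0,w_0}=\norm{w_0-Jw_0}^2$. Hence $w_0=Jw_0$.
\end{claimproof}

We can now finish the proof. Let $a\leq n<b$ and $m=s(a,n+1)$. By Claim~3, \eqref{est-round} and
\eqref{picard-approx},
\begin{align*}
\ip{u-T_{n+1,a}c,\;x_{n+1}-T_{n+1,a}c}&=\ip{u-U^mc,z_m-U^mc}+o(1)\\
&=\ip{u-Ju,z_m}+\ip{Ju-U^mc,z_m-U^mc}+o(1).
\end{align*}
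The second term is $o(1)$ by Claim~2. Therefore
$\Gamma(a,b,c)/\eps_i=\ip{u-Ju,\sum_m\nu_i(m)z_m}+o(1)$, and this tends to $0$ along the subsequence
of Claim~4.
\end{proof}

\section{Main results}\label{sec-main}

In this section the parameters are admissible, $U$ is the linear part of $T$, acting on
$X_T=\Xap\oplus\Xwm$, and $A$ is the closed convex set of almost periodic points of $T$. By
Lemma~\ref{lem-normal}, the results hold for both \eqref{def-x} and \eqref{def-y}, with arbitrary
starting points. In the proofs we keep the normalization of Section~\ref{sec-iteration}.

The first theorem describes the iteration whether or not it converges. Let $(\widehat x_n)$ be the
iteration for the mapping $\widehat T=T\circ P_A$, with the same anchor and parameters.

\begin{theorem}\label{thm-compact}
For each anchor $u\in X$, the following are equivalent:
\begin{enumerate}
\item[(a)] $(x_n)$ is relatively compact;
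\item[(b)] $d(x_n,A)\to0$;
\item[(c)] $\norm{x_n-\widehat x_n}\to0$.
\end{enumerate}
They hold for every $u\in X$ if and only if
\begin{equation}\tag{W}\label{W}
h_n(U)v\to0\quad\text{for all }v\in\Xwm.
\end{equation}
\end{theorem}
\begin{proof}
If (b) holds for all $u\in K$, then $h_n(U)(u-Ju)\to0$ for these $u$, by \eqref{x-linear}. The vectors
$u-Ju$ span a dense subspace of $\Xwm$ and $\norm{h_n(U)}\leq1$, so \eqref{W} follows. The converse is
the main point.

\medskip

\textbf{Claim 1:} Condition \eqref{W} implies (a) and (b).
\begin{claimproof}
The anchor lies in a separable closed linear subspace invariant under $T$. The linear part of the
restriction of $T$ to this subspace is a restriction of $U$, so it inherits \eqref{W}. We may
therefore assume that $X$ is separable. Choose dense sequences $(q_l)_{l\geq1}$ in $\Fix(T)$,
$(v_l)_{l\in\N}$ in $\Xwm$ and $(g_l)_{l\in\N}$ in $X$. Put $f_0(x)=\norm{x-Tx}$ and
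$f_l(x)=\norm{x-q_l}$ for $l\geq1$.

Let $N_j\to\infty$. It suffices to show that $(x_{N_j})$ has a cluster point in $A$. For $t\geq0$ and
large $j$, let $n_j(t)$ be the largest $n\leq N_j$ with $\Delta(n,N_j)\geq t$. Then $n_j(0)=N_j$,
$n_j(t)\to\infty$, and $\Delta(n_j(t),n_j(t'))\to t-t'$ for $t'\leq t$. Fix a free ultrafilter $\cU$
on the indices $j$, and define
\[
\overline f_l(t)=\lim_{\cU}f_l(x_{n_j(t)}),\qquad
\varphi(t)=\inf_{y\in A}\lim_{\cU}\lVert x_{n_j(t)}-y\rVert^2\in[0,M^2].
\]
For $y\in A$, all the points $T_{b,a}y$ lie in the closed convex hull of the orbit of $y$, which is a
compact subset of $A$. Hence, for $t'\leq t$, the points $T_{n_j(t'),n_j(t)}y$ have a norm limit in
$A$ along $\cU$, and
\begin{equation}\label{phi-compare}
\varphi(t')\leq\lim_{\cU}\lVert x_{n_j(t')}-T_{n_j(t'),n_j(t)}y\rVert^2.
\end{equation}
With \eqref{est-track}, this gives $\varphi(t')^{1/2}\leq\varphi(t)^{1/2}+2M(t-t')$. Thus
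$\varphi(t)+4M^2t$ is nondecreasing. By \eqref{est-f}, so is each $\overline f_l(t)+4Mt$. Consequently,
for almost every $t>0$, the function $\varphi$ is differentiable at $t$ and all the $\overline f_l$
are continuous at $t$. We show that, for such a $t$,
\begin{equation}\label{phi-ode}
\varphi'(t)\geq\varphi(t).
\end{equation}

Let $c$ be the weak limit of $Jx_{n_j(t)}$ along $\cU$. For $y\in\Xap$ we have
\[
\lim_{\cU}\lVert x_{n_j(t)}-y\rVert^2=\lim_{\cU}\lVert x_{n_j(t)}-c\rVert^2+\norm{c-y}^2,
\]
so $\lim_{\cU}\lVert x_{n_j(t)}-c\rVert^2\leq\varphi(t)$. Let $i>1+1/t$, and put $a=n_j(t)$ and
$b=n_j(t-1/i)$. For all $j$ in a set belonging to $\cU$, we have $a\geq i$ and
$\norm{x_a-c}^2\leq\varphi(t)+i^{-2}$, and for every $l\leq i$ each of the numbers
\begin{gather*}
\abs{\Delta(a,b)-1/i},\qquad\chi_2(a),\qquad\abs{f_l(x_a)-\overline f_l(t)},\qquad
\abs{f_l(x_b)-\overline f_l(t-1/i)},\\
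\norm{h_a(U)v_l},\qquad\norm{h_b(U)v_l},\qquad\abs{\ip{Jx_a-c,g_l}}
\end{gather*}
is at most $i^{-2}$. Choose one such $j$ and call the resulting interval $[a_i;b_i]$.

Hypotheses (H2)--(H4) of Proposition~\ref{prop-short} are then clear. By \eqref{est-f},
\[
f_l(x_{b_i})-4M\eps_i\leq f_l(x_n)\leq f_l(x_{a_i})+4M\eps_i\quad\text{for }n\in[a_i;b_i].
\]
So (H1) follows from the continuity of the $\overline f_l$ at $t$ and the density of $(q_l)$. The
proposition gives $c\in A$.

We may now use \eqref{phi-compare} with $y=c$. Choose the indices $j$ again, requiring in addition
that $\norm{x_{b_i}-T_{b_i,a_i}c}^2\geq\varphi(t-1/i)-i^{-2}$. Proposition~\ref{prop-short} and
\eqref{est-energy} show that, along a subsequence,
\[
(1+1/i)\,\varphi(t-1/i)\leq\varphi(t)+o(1/i).
\]
This proves \eqref{phi-ode}.

Since $\varphi(t)+4M^2t$ is nondecreasing, we get
$\varphi(t)-\varphi(t')\geq\int_{t'}^t\varphi'\geq\int_{t'}^t\varphi$ for all $0\leq t'\leq t$. Hence
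$\varphi$ is nondecreasing and $M^2\geq\varphi(t)\geq t\varphi(0)$ for all $t$. So $\varphi(0)=0$. A
minimizing sequence in the definition of $\varphi(0)$ is then Cauchy. Its limit lies in $A$ and is the
norm limit of $(x_{N_j})$ along $\cU$.
\end{claimproof}

We have $\widehat T^nx=U^nP_Ax$ for $n\geq1$. So the set of almost periodic points of $\widehat T$ is
$A$, and the linear part of $\widehat T$ is $U|_{\Xap}$, which satisfies \eqref{W} trivially. By
Claim~1, $(\widehat x_n)$ is always relatively compact and $d(\widehat x_n,A)\to0$. In particular, (c)
implies (a).

\medskip

\textbf{Claim 2:} (a) implies (b).
\begin{claimproof}
Suppose that $d(x_N,A)\geq2\eps>0$ for infinitely many $N$. Let $Z$ be the compact set of points $x$
in the closure of $\{x_n\mid n\in\N\}$ with $d(x,A)\geq\eps$. By \eqref{est-f} and
Lemma~\ref{lem-param}(ii), for all large such $N$ we have $x_n\in Z$ for $n\in[m(N);N]$. As $Z$
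contains no fixed point, $\norm{x-Tx}$ is bounded away from $0$ on $Z$. By \eqref{est-D}, $D(m(N),N)$
stays bounded.

Split $[m(N);N]$ into about $\Lambda(m(N),N)^{1/2}$ intervals on which $\Lambda$ takes nearly equal
values, and select one with the least $D$. We obtain intervals $[a_i;b_i]$ on which $x_n\in Z$, with
$\Lambda(a_i,b_i)\to\infty$, $D(a_i,b_i)\to0$ and $\Delta(a_i,b_i)\to0$. Then $s(a_i,b_i)\to\infty$.
By \eqref{est-track} and \eqref{est-round}, the whole orbit of a cluster point of $(x_{a_i})$ lies in
$Z$. A cluster point of that orbit belongs to $\Omega\cap Z$ and has a relatively compact orbit. By
Lemma~\ref{lem-A} it belongs to $A$, which contradicts the definition of $Z$.
\end{claimproof}

\textbf{Claim 3:} (b) implies (c).
\begin{claimproof}
Fix $\eps>0$. For large $b$, let $a$ be the largest integer with $\Delta(a,b)\geq\eps$. As
$b\to\infty$, we have $a\to\infty$ and $\Delta(a,b)\to\eps$. Put
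$c=\frac12(P_Ax_a+P_A\widehat x_a)\in A$. On $A$, both $T$ and $\widehat T$ agree with the linear
operator $U$. Hence \eqref{est-track} gives
\[
\norm{x_n+\widehat x_n-2T_{n,a}c}\leq4M\eps+o(1)\quad\text{for }n\in[a;b].
\]
Add the inequalities \eqref{est-energy} for $T$ and for $\widehat T$. The two terms $2\Gamma$
contribute at most $16M^2\eps^2+o(1)$ together. By the parallelogram law,
\[
\tfrac12(1+\eps)\norm{x_b-\widehat x_b}^2\leq\tfrac12\norm{x_a-\widehat x_a}^2+32M^2\eps^2+o(1).
\]
Thus $\limsup_n\norm{x_n-\widehat x_n}^2\leq64M^2\eps$, and $\eps$ is arbitrary.
\end{claimproof}

This completes the proof of the theorem.
\end{proof}

The point $p=P_{\Fix(T)}u$ is characterized by the inequality $\ip{u-p,c-p}\leq0$ for $c\in\Fix(T)$.
Convergence requires an averaged form of this inequality along all almost periodic orbits.

\begin{theorem}\label{thm-single}
Let $u\in X$ and $p\in\Fix(T)$. Then $x_n\to p$ if and only if $(x_n)$ is relatively compact and
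\begin{equation}\tag{V}\label{V}
\limsup_{a\to\infty}\ \sup_{\substack{b\geq a\\ \Delta(a,b)\leq1}}\
\sum_{n=a}^{b-1}\delta_n\ip{u-p,\;T_{n+1,a}c-p}\leq0\quad\text{for every }c\in A.
\end{equation}
In that case $p=P_{\Fix(T)}u$. Under \eqref{W}, convergence to $p$ is equivalent to \eqref{V} alone.
\end{theorem}
\begin{proof}
Place the origin at $p$. Taking $c\in\Fix(T)$ in \eqref{V} shows that $p=P_{\Fix(T)}u$. The last
assertion follows from the first and Theorem~\ref{thm-compact}.

Assume that $x_n\to0$, and fix $c\in A$. Write $c_n=T_{n,a}c$, $R=I-T$ and
$\kappa_n=\lambda_n(1-\lambda_n)$. By \eqref{ineq-sub} and \eqref{ineq-avg},
\[
\norm{x_{n+1}-c_{n+1}}^2\leq\norm{x_n-c_n}^2-\kappa_n\norm{Rx_n-Rc_n}^2
+2\delta_n\ip{u-T_nx_n,x_{n+1}-c_{n+1}}.
\]
Sum over $a\leq n<b$, where $\Delta(a,b)\leq1$. As $a\to\infty$, uniformly in $b$,
\begin{equation}\label{nec-sum}
2\sum\delta_n\ip{u,c_{n+1}}+\sum\kappa_n\norm{Rx_n-Rc_n}^2\leq\norm{c}^2-\norm{c_b}^2+o(1).
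\end{equation}
The case $c=0$ gives $\sum\kappa_n\norm{Rx_n}^2=o(1)$. The equality case of \eqref{ineq-avg} gives
$\sum\kappa_n\norm{Rc_n}^2=\norm{c}^2-\norm{c_b}^2$. By the Cauchy--Schwarz inequality, the second sum
in \eqref{nec-sum} is therefore $\norm{c}^2-\norm{c_b}^2+o(1)$. This proves \eqref{V}.

Conversely, assume that $(x_n)$ is relatively compact and that \eqref{V} holds. The set $C$ of cluster
points of $(x_n)$ is compact, $d(x_n,C)\to0$, and $C\subseteq A$ by Theorem~\ref{thm-compact}. The sums
in \eqref{V} are $M$-Lipschitz in $c$, so \eqref{V} holds uniformly for $c\in C$.

Fix $\eps\in(0,1)$. For large $b$, let $a$ be the largest integer with $\Delta(a,b)\geq\eps$. Apply
\eqref{est-track} and \eqref{V} to a point of $C$ nearest to $x_a$. This gives
$\Gamma(a,b,0)=\sum\delta_n\ip{u,x_{n+1}}\leq2M^2\eps^2+o(1)$. By \eqref{est-energy} with $c=0$,
\[
(1+\eps)\norm{x_b}^2\leq\norm{x_a}^2+12M^2\eps^2+o(1).
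\]
Hence $\limsup_n\norm{x_n}^2\leq12M^2\eps$ for every $\eps$, and $x_n\to0$.
\end{proof}

We come to the equivalence of the two nonlinear ergodic theorems. The means $S_n$ were defined in
\eqref{def-S}.

\begin{theorem}\label{thm-equiv}
The following are equivalent:
\begin{enumerate}
\item[(i)] for every $u\in X$, $(x_n)$ converges strongly to a fixed point of $T$;
\item[(ii)] for every $u\in X$, $(x_n)$ converges strongly to $P_{\Fix(T)}u$;
\item[(iii)] for every $x\in X$ there is $q\in\Fix(T)$ such that $S_n(T^mx)\wto q$ as $n\to\infty$,
uniformly in $m\in\N$;
\item[(iv)] $h_n(U)v\to0$ for every $v\in X_T$ orthogonal to $\ker(I-U)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Clearly (ii) implies (i). Since $\Omega$ spans $X_T$, condition (iv) holds as soon as $(h_n(U)v)$
converges to a point of $\ker(I-U)$ for every $v\in\Omega$. In view of \eqref{x-linear}, (i) therefore
implies (iv).

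(iv)$\Rightarrow$(ii). Place the origin at $P_{\Fix(T)}u$. Condition (iv) includes \eqref{W}, so it
suffices to verify \eqref{V}. Let $X'$ be the orthogonal complement of $\ker(I-U)$ in $X_T$, and let
$u'=P_{X'}u$. For $c\in A$, the vector $c'=c-Ec$ is an almost periodic point of $U|_{X'}$. As
$Ec\in\Fix(T)$, we have $\ip{u,Ec}\leq0$, and hence
\[
\ip{u,T_{n+1,a}c}=\ip{u,Ec}+\ip{u',U_{n+1,a}c'}\leq\ip{u',U_{n+1,a}c'}.
\]
The iteration for the mapping $U|_{X'}$ with anchor $u'$ is $(h_n(U)u')$, which tends to $0$. By
Theorem~\ref{thm-single}, applied to that mapping, \eqref{V} holds for $U|_{X'}$ and $u'$. By the last
inequality it holds for $T$ and $u$.

(iv)$\Rightarrow$(iii). By Proposition~\ref{prop-linear}(iii), $T^kx=U^k\zeta+g_k$ with $g_k\wto0$.
Then
\[
S_n(T^mx)=U^mh_n(U)\zeta+\sum_k\pi_{n,k}g_{k+m}.
\]
The first term tends to $E\zeta$ in norm by (iv), and the second tends weakly to $0$ by
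Lemma~\ref{lem-param}(iii), both uniformly in $m$. If $v$ is a weak cluster point of $(T^kx)$, then
$E\zeta=Ev$, which is a fixed point by Lemma~\ref{lem-A}.

(iii)$\Rightarrow$(iv). Let $v\in\Omega$, say $T^{m_i}x\wto v$ with $m_i\to\infty$, and let $q$ be as
in (iii). By Proposition~\ref{prop-linear}(iii), $T^{m_i+l}x\wto U^lv$ for every $l\in\Z$. Hence
$S_n(T^{m_i+l}x)\wto U^lh_n(U)v$ as $i\to\infty$. Put $y=v-q$. The uniformity in (iii) gives
$\sup_{l\in\Z}\abs{\ip{U^lh_n(U)y,y}}\to0$, and so
\[
\norm{h_n(U)v-q}^2=\norm{h_n(U)y}^2=\sum_k\pi_{n,k}\ip{U^{-k}h_n(U)y,y}\to0.\qedhere
\]
\end{proof}

\subsection{Consequences}

For a large class of step sizes, \eqref{W} is automatic. This class contains all null sequences of
exact order $n^{-a}$, $0<a\leq1$, with no assumption on their variation.

\begin{corollary}\label{cor-monotone}
Consider Halpern's iteration with $\theta\gamma_n\leq\delta_n\leq\gamma_n$ for large $n$, where
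$\theta>0$ and $(\gamma_n)$ is a nonincreasing null sequence with $\sum_n\gamma_n=\infty$. For every
$T$ and $u$, the sequence $(x_n)$ is relatively compact and $\norm{x_n-\widehat x_n}\to0$. It converges
if and only if \eqref{V} holds with $p=P_{\Fix(T)}u$ and $T_{n+1,a}=T^{n+1-a}$. In particular, it
converges if every almost periodic point of $T$ is fixed.
\end{corollary}
\begin{proof}
Any limit of $(x_n)$ is a fixed point, since $\delta_n\to0$. By Theorems~\ref{thm-compact} and
\ref{thm-single}, it remains to prove \eqref{W}. Let $v\in\Xwm$ and $t,\eta>0$. There is $C$ such that
$\sum_{m<N}\abs{\ip{U^mv,v}}\leq\eta N+C$ for all $N$.

For large $b$, let $a$ be the largest integer with $\Delta(a,b)\geq t$. By \eqref{def-h}, $h_b(U)v$
is within $e^{-t}\norm{v}$ of $g=\sum_{n=a}^{b-1}d_nU^{b-1-n}v$, where
$d_n=\delta_n\prod_{n<l<b}(1-\delta_l)$. We have $d_n\leq\gamma_n$, $\sum d_n\leq1$ and
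$\sum_{n=a}^{b-1}\gamma_n\leq(t+1)/\theta$. Summation by parts gives
\[
\norm{g}^2\leq2\sum_{n=a}^{b-1}d_n\sum_{l=n}^{b-1}\gamma_l\abs{\ip{U^{l-n}v,v}}
\leq\frac{2\eta(t+1)}{\theta}+2C\gamma_a.
\]
Let $b\to\infty$, then $\eta\to0$, and then $t\to\infty$.
\end{proof}

Convergence for all anchors is a linear question, by Theorem~\ref{thm-equiv}. For a single anchor,
the shape of $A$ matters.

\begin{example}\label{ex-cone}
In $\R^2$, let $T$ be the projection onto the cone $A=\{(c_1,c_2)\mid\abs{c_2}\leq c_1\}$, followed by
the reflection in the first axis. Consider Halpern's iteration with
$\delta_n=(1+\theta(-1)^n)/(n+2)$, where $0<\theta<1$, and an anchor $u=(u_1,u_2)$ with $u_1\leq0$.
Then $p=0$, and the sum in \eqref{V} equals $\Delta(a,b)(u_1c_1\pm\theta u_2c_2)+o(1)$, with the sign
depending on the parity of $a$. So $(x_n)$ converges if and only if $\theta\abs{u_2}\leq\abs{u_1}$.
\end{example}

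The next corollary applies to $2\operatorname{prox}_g-I$, for $g$ proper, convex and lower
semicontinuous. It also applies to the gradient step $I-\frac2L\nabla g$ of critical length, for $g$
convex with $L$-Lipschitz gradient. In both cases we assume that $g$ has a minimizer.

\begin{corollary}
Assume that $T$ is the gradient of a function $F:X\to\R$. For all admissible parameters and all
anchors, $(x_n)$ is relatively compact and $d(x_n,\Fix(T^2))\to0$. It converges to a fixed point for
every anchor if and only if $\Fix(T^2)=\Fix(T)$ or $h_n(-1)\to0$.
\end{corollary}
\begin{proof}
Let $v,v'\in K$. On the triangle $t,t'>0$, $t+t'<1$, the function $F(tv+t'v')$ has partial derivatives
$\ip{tUv+t'Uv',v}$ and $\ip{tUv+t'Uv',v'}$. Equality of the mixed derivatives gives
$\ip{Uv',v}=\ip{Uv,v'}$. Thus $U$ is symmetric and orthogonal, so $U^2=I$, $\Xwm=\{0\}$ and
$A=K=\Fix(T^2)$. Apply Theorems~\ref{thm-compact} and \ref{thm-equiv}.
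\end{proof}

\begin{remark}
Our theorems are qualitative, and under condition (iv) of Theorem~\ref{thm-equiv} there is in general
no rate of metastability independent of $T$. Take $X=\R$, $x_0=u=1$ and the steps of
Example~\ref{ex-cone}. The mappings $-tI$, $0<t<1$, satisfy (iv), as $X_T=\{0\}$. A rate common to all
of them would, by continuity, be a rate for $-I$. But for $-I$ condition \eqref{V} fails, so the
iteration diverges.
\end{remark}

Finally, we locate the earlier convergence results in Theorem~\ref{thm-equiv}. If all orbits of $T$
converge weakly, then $U=I$ by Proposition~\ref{prop-linear}(i), and (iv) is vacuous. This covers the
Hilbert space cases of the theorems for averaged and strongly nonexpansive mappings
\cite{Suz07,Sae10}. By the spectral theorem and dominated convergence, (iv) also holds, for every $T$,
if $h_n(z)\to0$ for each $z\neq1$ on the unit circle. Under the hypotheses of Kanzow and Shehu
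\cite{KanShe17}, this follows from $\delta_n\to0$ and
\[
\abs{1-\beta_n-\delta_n+\beta_nz}^2\leq1-\alpha_n\beta_n\abs{1-z}^2.
\]
Under the hypotheses of Dumitru and Leu\c stean \cite{DumLeu26}, bounded variation and
Lemma~\ref{lem-Xu} give $h_{n+1}(z)-h_n(z)\to0$, and $\beta_n\to1$ then gives $(z-1)h_n(z)\to0$. These
two sets of hypotheses exclude each other, and both are special cases of (iv).

\end{document}
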